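# False Positives of the Optimized Linear-Time Kernel Goodness-of-Fit Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Finite Set Stein Discrepancy (FSSD) test learns its test locations on one part of the data and tests on the other. We ask whether the split controls the false positive rate, and show that it need not. If the power criterion is maximized without regularization, the held-out test rejects a correct Gaussian model with probability tending to one, in any dimension and with any number of locations. The level is protected by the regularizer $\gamma$ in the criterion, which was introduced for numerical stability. For models whose score has a finite moment of order $r>2$, we prove that the test is asymptotically valid when $\gamma=n^{-a}$ with $a<3/2-2/r$, and that this exponent is sharp. For $r<2$, a constant regularizer can also fail. For Gaussian models with isotropic covariance and for restricted Boltzmann machines, we find the exact exponent at which the p-value collapses to zero.

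## 1 Introduction

A goodness-of-fit test decides whether a sample from an unknown distribution $q$ is compatible with a model density $p$. Its first requirement is to reject a true hypothesis $H_0:p=q$ with probability close to a chosen level $\alpha$. Kernel Stein tests [5, 12] achieve this using only the score $\nabla\log p$, at a cost quadratic in the sample size.

Jitkrittum et al. [8] reduce the cost to linear by evaluating the Stein witness function at a few locations. As in two-sample testing [7], the locations and the kernel bandwidth are chosen to maximize an estimated power criterion on a training set. The level is proved in [8] for fixed parameters, and checked by simulation for learned ones. The usual justification in the learned case is that, conditionally on the training set, the parameters are fixed [6, Section 3.4].

That argument leaves a gap: the learned parameters change with the sample size, so the null approximation must hold uniformly over them. Without further conditions, tests of a mean are not uniformly valid [2], and analyses of other split statistics use Lyapunov-type conditions [9] or permutation thresholds [11]. Three related phenomena are also known. Self-normalized sums of heavy-tailed variables have non-normal limits [13]. Sums of random exponentials leave the normal regime when the exponent grows with the sample size [3]. Empirical variances can fail to reveal the error of importance sampling [4]. These results do not say whether an optimizer is drawn to such behaviour. To our knowledge, neither a proof nor a counterexample was available for the optimized FSSD test.

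We make two contributions. In Section 3, we show that the unregularized optimizer finds a false discrepancy which reappears in the held-out data, even for $p=q=\mathcal N(0,I)$. In Section 4, we determine how much regularization restores the level, in terms of the moments of the score. Section 5 discusses the scope of the results. Proofs are in the supplement.

## 2 Finite Set Stein Discrepancy (FSSD) Test

Let $p$ be a positive $C^1$ density on $\mathbb R^d$ with integrable score $s=\nabla\log p$. Throughout, $H_0$ holds, and $\mathbb E,\mathbb P$ refer to i.i.d. sampling from $p$. For a location $v$ and a bandwidth $\sigma$, set
$$k_v(x)=e^{-|x-v|^2/2\sigma^2},\qquad m_v(x)=s(x)+\frac{v-x}{\sigma^2},\qquad \xi_v=m_vk_v .$$
Since $p\,\xi_v=\nabla(pk_v)$, the Stein feature $\xi_v$ has mean zero.

The parameters are $\zeta=(v_1,\dots,v_J,\sigma)$. The locations range over $\mathbb R^d$. Unless stated otherwise, $\sigma$ ranges over a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, possibly a single point. The feature vector is $\tau=(\xi_{v_1},\dots,\xi_{v_J})\in\mathbb R^{dJ}$. We drop the factor $(dJ)^{-1/2}$ used in [8], which only rescales the regularizer.

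For a sample $x_1,\dots,x_N$, let
$$S=\sum_i\tau(x_i),\qquad Q=\sum_i|\tau(x_i)|^2,\qquad \widehat{\mathrm{FSSD}^2}=\frac{|S|^2-Q}{N(N-1)} .$$
Let $\hat\mu=S/N$, and let $\hat\Sigma=N^{-1}\sum_i\tau(x_i)\tau(x_i)^\top-\hat\mu\hat\mu^\top$ have eigenvalues $\hat\nu_l$. The p-value $\hat\pi$ is the probability that $\sum_l\hat\nu_l(Z_l^2-1)\ge N\,\widehat{\mathrm{FSSD}^2}$, for independent standard normal $Z_l$. The test rejects if $\hat\pi<\alpha$, where $\alpha\in(0,1)$.

**Optimized Test.** The data are split into $n$ training points and $n'$ test points, with $n'/n$ bounded away from $0$ and $\infty$. Given a regularizer $\gamma_n\ge0$, the training objective of [8], scaled by $\sqrt n$ and truncated at zero, is
$$\Psi(\zeta)=\sqrt n\,\frac{(\widehat{\mathrm{FSSD}^2})_+}{2(\hat\mu^\top\hat\Sigma\hat\mu)^{1/2}+\gamma_n}\in[0,\infty],$$
with $0/0=0$. We allow any measurable function $\hat\zeta$ of the training set such that
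$$\Psi(\hat\zeta)\ge\tfrac12\min\{\sqrt n,\ \sup_\zeta\Psi(\zeta)\}. \tag{1}$$
This includes every exact maximizer. From now on, $\hat\pi$ is computed on the test set at $\hat\zeta$.

## 3 New Failure Mode: Features at the Edge of the Sample

**Key Idea.** Take $p=\mathcal N(0,1)$. The feature $\xi_v$ is positive to the left of $v/(1+\sigma^2)$ and negative to the right, and the two parts cancel in expectation. A sample of size $n$ ends near $\sqrt{2\log n}$. If the sign change is placed there, the sample sees the positive part and misses the negative part. The resulting studentized mean is larger than any produced by ordinary noise, so the optimizer selects it. The test sample ends at almost the same place, and confirms the false discovery.

**Theorem 1 (False discoveries replicate).** *Let $p=\sum_{l=1}^Lw_l\,\mathcal N(\mu_l,\lambda^2I_d)$ be a finite Gaussian mixture, let $d,J\ge1$, and set*
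$$a^*=\frac32+\frac{2\sigma_-^2}{\lambda^2}.$$

1. *If $\gamma_n=O(n^{-a^*})$, in particular if $\gamma_n=0$, then in probability*
$$\frac{\min_j|\hat v_j|}{(\lambda+\hat\sigma^2/\lambda)\sqrt{2\log n}}\to1\qquad\text{and}\qquad\hat\pi\to0 .$$
*The false positive rate therefore tends to one at every level $\alpha$.*
2. *If $\liminf_n n^a\gamma_n>0$ for some $a<a^*$, then $1/\hat\pi$ is bounded in probability.*

The main difficulty in claim 1 is to exclude every other choice of locations, including choices in which several features nearly cancel. We do this with the Turán–Nazarov inequality [15] and a Stein identity for the clipped kernel.

*Remark 1.* The proof shows that $|S|^2/Q\to\infty$ on the test set. A wild bootstrap with independent signs $\epsilon_i$ fails in the same way, since $\mathbb E_\epsilon|\sum_i\epsilon_i\tau(x_i)|^2=Q$. The two-sample features $k_v(x)-k_v(y)$ of [7] are symmetric under $H_0$, so for them $|S|^2/Q$ has mean at most one at any location. The failure comes from the skewness of Stein features.

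## 4 Regularization and Asymptotic Level

The features selected in Theorem 1 are very small on the data, so a regularizer can make them unattractive. The next result says how large it must be. No shape assumption is made on the model.

**Theorem 2 (Validity).** *Let $d,J\ge1$, and assume $\mathbb E|s|^r<\infty$ for some $r>2$. If $\liminf_n n^a\gamma_n>0$ for some $a<3/2-2/r$, then the false positive rate tends to $\alpha$.*

In particular, a constant $\gamma>0$ is valid for all such models. Neither the exponent nor the restriction on $r$ can be substantially relaxed.

**Theorem 3 (Sharpness).** *Let $d=J=1$ and $r>1$. There is a smooth positive density $p$, with $\mathbb E|s|^r<\infty$ and $\mathbb E\xi_v^2<\infty$ for all $v$ and $\sigma$, for which the false positive rate has limit superior one in each of the following cases.*

1. *$\gamma_n\ge n^{-3/2}$, and $\gamma_n=O(n^{-a})$ for some $a>3/2-2/r$. Here the conclusion also holds if $\sigma$ ranges over all of $(0,\infty)$.*
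2. *$r<2$, and $\gamma_n\ge n^{-3/2}$ is arbitrary.*

Consider $\gamma_n=n^{-a}$. If $a>3/2$, Theorem 1 with a large $\lambda$ gives a Gaussian counterexample. Together, the three theorems show that the critical exponent is exactly $3/2-2/r$ over models with a finite score moment of order $r>2$. It is exactly $3/2$ over models with all score moments finite.

*Remark 2.* The density in Theorem 3 meets the assumptions of [8], and the test is asymptotically valid for it at every fixed $\zeta$. For $r<4/3$, claim 1 covers a constant $\gamma$ with both location and bandwidth unconstrained, which is the objective as written in [8].

## 5 Examples and Scope

**Benchmark Models.** The power experiments of [8] use $\mathcal N(0,I_d)$ and a Gaussian–Bernoulli restricted Boltzmann machine. The latter is a finite mixture of Gaussians with identity covariance. Theorems 1 and 2 apply to both: the false positive rate tends to $\alpha$ for constant $\gamma>0$, in agreement with those experiments, and to one for $\gamma=0$.

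**Units of Measurement.** Multiplying the data, the model and the bandwidth range by $t$ is equivalent to replacing $\gamma$ by $t^2\gamma$. Taking $t=n^{-a^*/2}$ in Theorem 1 shows that no constant $\gamma$ controls the level uniformly over the choice of units, even for Gaussian data.

**Limitations.** Our results concern near-global maximizers in the sense of (1). A local or box-constrained search may never reach the locations in Theorem 1. The margin we prove for those locations is $\log n$ against $\sqrt{\log n}$, so convergence may be slow. We do not settle the boundary case $a=3/2-2/r$, or the limiting false positive rate in Theorem 1 when $3/2\le a<a^*$.

# Supplementary

## A Preliminary Results

Put $b=\sqrt{2\log n}$. We write "whp" for "with probability tending to one". All estimates are for large $n$ and are uniform in $\zeta$. Positive constants $c,C$ may depend on the model, on $d,J,\sigma_\pm$, on the bounds for $n'/n$, and on quantities declared fixed.

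For a sample of size $N\in\{n,n'\}$, let $\|h\|_q=(\sum_i|h(x_i)|^q)^{1/q}$, and abbreviate $\sum_ih(x_i)$ to $\sum h$. We write $h^{[M]}$ for $h$ clipped to $[-M,M]$.

**The p-value.** With $T=|S|^2/Q$,
$$D:=\frac{N\,\widehat{\mathrm{FSSD}^2}}{\operatorname{tr}\hat\Sigma}=\frac{N(T-1)}{(N-1)(1-T/N)} .$$
Markov's inequality gives $\hat\pi\le1/T$. Keeping only the largest eigenvalue gives $\hat\pi\ge \mathbb P_Z(Z_1^2\ge dJ(1+D))$. Thus $\hat\pi\to0$ if $T\to\infty$, and $1/\hat\pi=O_P(1)$ if $T=O_P(1)$.

The test set is independent of $\hat\zeta$. So if $\hat\zeta$ lies whp in deterministic sets $\mathcal Z_n$, it suffices to analyse the test along every deterministic sequence $\zeta_n\in\mathcal Z_n$.

**The objective.** On the training set, let $u=S/|S|$ and $\tau_u=u\cdot\tau$. Then $\sum\tau_u=|S|$, $\|\tau_u\|_2^2\le Q$, and
$$\Psi=\frac n{n-1}\cdot\frac{(|S|^2-Q)_+}{2|S|(\|\tau_u\|_2^2-|S|^2/n)^{1/2}+n^{3/2}\gamma_n}.$$
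Consequently,
$$|S|^2\ge\tfrac12n^{3/2}\gamma_n\Psi,\qquad \|\tau_u\|_2^2\le|S|^2(\Psi^{-2}+1/n), \tag{2}$$
$$\Psi\ge\frac16\min\Big\{\frac{|S|}{\|\tau_u\|_2},\frac{|S|^2}{n^{3/2}\gamma_n}\Big\}\quad\text{if }|S|^2\ge2Q>0. \tag{3}$$

**Lemma 4 (Uniform deviations).** *Let $\Omega$ be a deterministic Borel set, possibly depending on $n$. Let $h$ range over the functions $k_v$ and $1_\Omega\,y\cdot\tau$, for all $y\in\mathbb R^{dJ}$, all locations and all $\sigma>0$. Whp, for all such $h$ and all $M>0$:*

1. $|\sum h^{[M]}-N\mathbb Eh^{[M]}|\le C(b\|h^{[M]}\|_2+b^2M)$.
2. $\|h^{[M]}\|_2^2+b^2M^2\asymp N\mathbb E(h^{[M]})^2+b^2M^2$.
3. *$\#\{i:x_i\in A\}+b^2\asymp N\mathbb P(A)+b^2$ for $A=\{|h|>M\}$, and in particular for all open balls $A$.*
4. *If $M=\|h\|_2/b$, then $\mathbb P(|h|>M)\le Cb^2/n$ and $|\sum h-N\mathbb Eh^{[M]}|\le Cb^2M$.*

*Proof.* The functions $h^{[M]}/M$, their squares, and the indicators $1_A$ are definable in the real exponential field as functions of $(x,s(x),1_\Omega(x))$ and the parameters. By Lemma 12, Lemma 11 applies to them with constants depending only on $d,J$. This gives claim 1. For $[0,1]$-valued $f$ it gives $|\sum f-N\mathbb Ef|\le\frac12\sum f+Cb^2$, and hence claims 2 and 3. For claim 4, at most $b^2$ sample points have $|h|>M$, and $\|h-h^{[M]}\|_1\le\|h\|_2^2/M=b^2M$. Now apply claims 3 and 1. ∎

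We take $\Omega=\mathbb R^d$ except in Section D.

**Lemma 5 (The selected feature is not too small).** *Assume $\mathbb E|s|^2<\infty$ and $\gamma_n>0$, and fix $\delta>0$. With probability at least $1-\delta$, the training sum at $\hat\zeta$ satisfies $|S|^2\ge c\min\{n^{3/2}\gamma_n,n\}$.*

*Proof.* Take $\sigma=\sigma_-$, and let $f_t=\xi_{t\mathbf e_1}/(\mathbb E|\xi_{t\mathbf e_1}|^2)^{1/2}$, where $\mathbf e_1$ is the first coordinate vector. Given a compact set $K$, choose a closed unit ball $B$ on which the first coordinate exceeds its maximum on $K$. Then $\sup_K|f_t|/\inf_B|f_t|\to0$ as $t\to\infty$. Hence $\mathbb E[|f_t|^2;K]\to0$, and $f_t\to0$ weakly in $L^2(p)$. For any $m$, we can therefore choose $t_1,\dots,t_m$ so that the cross-covariances of the $f_{t_l}$ are arbitrarily small.

Let $(G_l)$ be the joint Gaussian limit of $(n^{-1/2}\sum f_{t_l})$. Each $G_l$ has covariance of trace one, so $\mathbb P(|G_l|^2>3)\ge\mathbb P(Z_1^2>3d)=:c_d$. With zero cross-covariances, we would have $\mathbb P(\max_l|G_l|^2>3)\ge1-(1-c_d)^m$. This probability is continuous in the joint covariance, which ranges over a compact set. So we can fix $m$ and the $t_l$ to make it exceed $1-\delta$.

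By the central limit theorem and the law of large numbers, with probability at least $1-\delta$, placing all $J$ locations at one of the points $t_l\mathbf e_1$ gives $|S|^2\ge2Q\ge cn$. By (1) and (3), $\Psi(\hat\zeta)\ge c\min\{1,n^{-1/2}/\gamma_n\}$. Apply (2). ∎

## B Proof of Theorem 1

By scaling, assume $\lambda=1$. Merge equal centres, then relabel, translate and rotate so that $\mu_1=0$ and $\mathbf e_1\cdot\mu_l<0$ for $l>1$. We have $s(x)=-x+O(1)$ and $\log p(x)=-|x|^2/2+O(1+|x|)$. Hence, for fixed $\eta\in(0,1)$,
$$\mathbb E[1+|x|^2;\,|x|>(1+\eta)b]\le n^{-1-\eta},\qquad p(x)\ge n^{-1+\eta}\ \text{ for }|x|\le(1-\eta)b+2. \tag{4}$$
By (4) and Lemma 4, whp the sample lies in $\{|x|\le(1+\eta)b\}$ and meets every unit ball centred in $\{|x|\le(1-\eta)b\}$. We call this the *filling property*. By a diagonal argument, it also holds for some $\eta=\eta_n\to0$.

Write a location as $v=(1+\sigma^2)\rho b\,\mathbf e$, with $\rho\ge0$ and $|\mathbf e|=1$. Let $\rho_j$ be the value for $v_j$. With $\theta=1+\sigma^{-2}$,
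$$m_v(x)=\theta(\rho b\,\mathbf e-x)+O(1). \tag{5}$$
We first prove three estimates. We then show that the optimizer selects $\min_j\rho_j\approx1$, and that the test rejects there.

### B.1 Three Estimates

**Lemma 6 (Sizes of features).** *Fix $\rho_0>0$ and $0<\varepsilon<\min\{1,\sigma_-^2\}$, and put $\eta=\varepsilon/(10+10\sigma_+^2)$. Whp, for all parameters:*

1. *If $\rho\ge\rho_0$, then $\|\xi_v\|_1\le n^{1-(1+\sigma^2)\rho_0^2+o(1)}$.*
2. *If $\min_j\rho_j\le1-\varepsilon$, then $\sum_{j:\rho_j>1-\eta}\|\xi_{v_j}\|_1\le n^{-\varepsilon/4}\sqrt Q$.*

*Proof.* Completing the square in $pk_v$ gives
$$\sup_x|p(x)\xi_v(x)|\le C\exp\Big(-\frac{|v|^2}{2(1+\sigma^2)}+C|v|\Big).$$
Also $\mathbb E[1/p;|x|\le2b]=Cb^d$, so $\sum_i1/p(x_i)\le nb^{d+1}$ whp. Multiplying these bounds proves claim 1.

Suppose $\rho\le1-\varepsilon$, and let $y$ be the projection of $v$ onto $\{|x|\le(1-\varepsilon/4)b\}$. Then $|v-y|\le(\sigma^2-3\varepsilon/4)b$. By (5), the set $\{|m_v|<1\}$ has bounded diameter. The filling property therefore gives a sample point within $O(1)$ of $y$ at which $|m_v|\ge1$. Thus
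$$\sqrt Q\ge n^{-(\sigma^2-\varepsilon/2)^2/\sigma^2}\ge n^{-\sigma^2+\varepsilon/2}.$$
By claim 1 with $\rho_0=1-\eta$, the sum in claim 2 is at most $n^{-\sigma^2+\varepsilon/5+o(1)}$. ∎

**Lemma 7 (Tails of inner features).** *Fix $\eta\in(0,1)$ and $K>0$. Let $h=\sum_jy_j\cdot\xi_{v_j}$ be a sum of at most $J$ terms, with $y_j\in\mathbb R^d$ and all $\rho_j\le1-\eta$. Suppose $M>0$ and $A=\{|h|>M\}$ has $\mathbb P(A)\le Kb^2/n$. Then*
$$\mathbb E(|h|-M)_+\le CM(\mathbb P(A)+n^{-3}).$$

*Proof.* Since $p\,\xi_v=\nabla(pk_v)$, we can write $hp=e^{-\theta|x|^2/2}f$. Here $f$ is a sum of at most $JL$ terms, each an affine function times $e^{z\cdot x}$ with $|z|\le\Lambda:=\theta(1-\eta)b+C$.

Consider a segment of length $1/b$ in $\{|x|\le3b\}$, and call it *good* if at most half of its length lies in $A$. Both $p$ and $e^{-\theta|x|^2/2}$ vary by bounded factors on the segment. By Lemma 13, $|h|\le CM$ on every good segment.

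Let $R_0=(1-\eta/2)b$ and $|x|\le R_0$. If no radius of the ball $B(x,1/b)$ were good, $A$ would occupy at least a fraction $2^{-d}$ of its volume. By (4), this would give $\mathbb P(A)\ge cb^{-d}n^{-1+\eta/2}$, a contradiction. Hence $|h|\le CM$ on $\{|x|\le R_0\}$.

Fix a unit vector $\omega$, and put $I(\omega)=\int_0^\infty(1_Ap)(t\omega)\,t^{d-1}dt$. Cut the ray beyond $R_0\omega$ into consecutive segments of length $1/b$. Let $R\omega$ be the inner endpoint of the first segment that is not good or that starts at radius at least $2b$. Then $|h(t\omega)|\le CM$ for $t\le R$. This part of the ray contributes at most $CM\,I(\omega)$ to the polar-coordinate integral for $\mathbb E(|h|-M)_+$.

For the rest of the ray, apply Lemma 14 to $e^{-\Lambda t}f(t\omega)$, with $[R-1/b,R]$ rescaled to $[0,1]$. Since $\Lambda-\theta R\le-\eta b/4$, we obtain
$$|hp|((R+t)\omega)\le CM\,p(R\omega)(1+bt)^{2JL}e^{-\eta bt/4},\qquad t\ge0 .$$
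The integral of this bound against $(R+t)^{d-1}dt$ is at most $CM\,p(R\omega)b^{d-2}$. If the segment starting at $R\omega$ is not good, this is at most $CM\,I(\omega)$. Otherwise $R\ge2b$, and it is at most $Mn^{-3}$. Integrating over $\omega$ finishes the proof. ∎

**Lemma 8 (Clipped Stein identity).** *For $\beta,M>0$ and $g=\min\{k_v,M\}$,*
$$\mathbb E\Big[\Big(s+\beta\frac{v-x}{\sigma^2}\Big)g^\beta\Big]=\beta M^\beta\,\mathbb E\Big[\frac{v-x}{\sigma^2};\,k_v>M\Big]. \tag{6}$$
*If $\beta,\varepsilon>0$ are fixed and $\beta(|v|-b)/\sigma^2\ge(1+\varepsilon)b$, then*
$$\mathbb Eg^\beta\le CM^\beta\big(\mathbb P(k_v>M)+1/n\big).$$

*Proof.* The function $g^\beta$ is bounded and Lipschitz, so $\mathbb E[sg^\beta+\nabla g^\beta]=0$. Almost everywhere, its gradient is $\beta\sigma^{-2}(v-x)g^\beta1_{\{k_v<M\}}$. This gives (6).

Take the inner product of (6) with $\mathbf e$. For a small fixed $\eta$ and $|x|\le(1+\eta)b$, the factor multiplying $g^\beta$ is at least
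$$\beta(|v|-b)/\sigma^2-b-C\eta b-C\ge c|v| .$$
Both vector fields in (6) are $O(|v|+|x|)$, and $|v|\ge b$. Bounding the region $|x|>(1+\eta)b$ by (4), we get $c|v|\,\mathbb Eg^\beta\le C|v|M^\beta(\mathbb P(k_v>M)+1/n)$. ∎

### B.2 The Optimizer Selects the Edge

**Proposition 9.** *If $\gamma_n=O(n^{-a^*})$, then $\min_j\rho_j\to1$ in probability at $\hat\zeta$.*

*Proof.* Fix a small $\varepsilon>0$. We show that whp $\Psi\le Cb$ whenever $|\min_j\rho_j-1|\ge\varepsilon$, and that $\sup\Psi/b\to\infty$ in probability. The result then follows from (1). For the upper bound, by (2) it suffices to prove
$$|S|\le Cb\,\|\tau_u\|_2\quad\text{whenever }|S|^2>Q. \tag{7}$$

**Inner locations.** Suppose $\min_j\rho_j\le1-\varepsilon$, and take $\eta$ from Lemma 6. Split $\tau_u=h+h'$, where $h$ contains the locations with $\rho_j\le1-\eta$. By Lemma 6,
$$\|h'\|_2\le\|h'\|_1\le n^{-\varepsilon/4}|S|.$$
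Since $\mathbb Eh=0$, we have $|\mathbb Eh^{[M]}|\le\mathbb E(|h|-M)_+$. Lemma 4(4) and Lemma 7 then give $|\sum h|\le Cb\|h\|_2$. Therefore
$$|S|=\sum\tau_u\le Cb\|\tau_u\|_2+Cb\,n^{-\varepsilon/4}|S|,$$
which proves (7).

**Outer locations.** Consider one location with $\rho\ge1+\varepsilon$, so that $(|v|-b)/\sigma^2\ge(1+\varepsilon)b$. Lemma 8 applies for $\beta=1$ and for $\beta=\beta_0:=(1+\varepsilon/2)/(1+\varepsilon)$. The function $k_v^\beta$ is itself a Gaussian kernel, so Lemma 4(4) gives
$$\|k_v^\beta\|_1\le Cb\,\|k_v^\beta\|_2,\qquad\beta\in\{\beta_0,1\}. \tag{8}$$
Put $k_*=\max_ik_v(x_i)$. From (8) and $\|k_v^{\beta_0}\|_2^2\le k_*^{\beta_0}\|k_v^{\beta_0}\|_1$, we get $\|k_v^{\beta_0}\|_1\le Cb^2k_*^{\beta_0}$. The points with $k_v<b^{-3/(1-\beta_0)}k_*$ thus contribute at most $Ck_*/b$ to $\|k_v\|_1$.

Every other sample point is at most $C\sqrt{\log b}$ farther from $v$ than the nearest one. By the filling property, it satisfies
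$$|v|-\mathbf e\cdot x_i\le|v-x_i|\le|v|-b+o(b),\qquad |x_i|\le b+o(b).$$
Hence $x_i=b\,\mathbf e+o(b)$. Put $A_v=\theta(\rho-1)b$. By (5), $m_v=A_v(\mathbf e+o(1))$ at these points, and $|m_v|\le CA_v$ at all sample points. It follows that
$$\|\xi_v-A_vk_v\mathbf e\|_q=o(A_v\|k_v\|_q),\qquad q=1,2. \tag{9}$$

Now suppose all $\rho_j\ge1+\varepsilon$. Let $S_j,u_j\in\mathbb R^d$ be the blocks of $S,u$, and set $U=\sum_j|u_j|A_{v_j}\|k_{v_j}\|_2$. By (9) with $q=1$, the angle between $u_j$ and $v_j$ is $o(1)$. By (9) with $q=2$,
$$\Big\|\tau_u-\sum_j|u_j|A_{v_j}k_{v_j}\Big\|_2=o(U).$$
The summands are nonnegative, so $\|\tau_u\|_2\ge(1/J-o(1))U$. By (8) and (9), $|S|=\sum_j|u_j||S_j|\le CbU$. This proves (7).

**A better choice at the edge.** Fix $\delta\in(0,1/2)$, and define $b_0$ by $n\,\mathbb P(Z_1>b_0)=\delta$. Then $b_0\le b$, $b_0\sim b$ and $n\varphi(b_0)\sim\delta b$, where $\varphi$ is the standard normal density. The training set lies in $H=\{\mathbf e_1\cdot x\le b_0\}$ with probability at least $1-\delta$.

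Take $\sigma=\sigma_-$, and place all locations at $v=(1+\sigma^2)b_0\mathbf e_1$. Put $M=e^{-\sigma^2b_0^2/2}\ge n^{-\sigma^2}$. For $x=(b_0-t,z)$, with $t\ge0$ and $z\in\mathbb R^{d-1}$,
$$\begin{aligned}
k_v(x)&=Me^{-b_0t-(t^2+|z|^2)/2\sigma^2},\\
p(x)&=w_1(2\pi)^{-(d-1)/2}\varphi(b_0)\,e^{b_0t-(t^2+|z|^2)/2}(1+\Delta),\\
m_v(x)&=\theta\,(t,-z)+O(\Delta).
\end{aligned}$$
Here $\Delta$ is the ratio of the other mixture components to the first, and $0\le\Delta\le Ce^{-cb+C(t+|z|)}$. The divergence theorem gives
$$n\,\mathbb E[\xi_v;H]=n\,\mathbf e_1\int_{\partial H}pk_v,$$
a vector of length $\asymp bM$. The product $pk_v^2$ contains the factor $e^{-b_0t}$, so direct integration gives
$$n\,\mathbb E[|\xi_v|^2;H]\le CM^2,\qquad n\,\mathbb E[(\mathbf e_1\cdot\xi_v)^2;H]\le CM^2/b^2 .$$
By the Chebyshev and Markov inequalities, with probability at least $1-2\delta$,
$$S_j=n\,\mathbb E[\xi_v;H]+O(M),\qquad Q\le CM^2,\qquad\|\mathbf e_1\cdot\xi_v\|_2\le CM/b .$$
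The component of $u_j$ orthogonal to $\mathbf e_1$ is then $O(1/b)$, so $\|\tau_u\|_2\le CM/b$. Also $|S|\ge cbM$, and $n^{3/2}\gamma_n\le CM^2$ by assumption. By (3), $\Psi\ge cb^2$. Since $\delta$ was arbitrary, $\sup\Psi/b\to\infty$ in probability. ∎

### B.3 The Test Rejects at the Edge

**Proposition 10.** *Along any deterministic parameter sequence with $\min_j\rho_j\to1$, the test set satisfies $T\to\infty$ in probability.*

*Proof.* First consider one location with $\rho\to1$. Fix $\delta\in(0,1)$, choose $M$ with $\mathbb P(k_v>M)=\delta/n'$, and put $g=\min\{k_v,M\}$. With probability at least $1-\delta$, we have $\xi_v=m_vg$ on the whole test set.

The set $\{k_v>M\}$ is a ball about $v$. By (4), its radius is $R=|v|-b+o(b)=\sigma^2b+o(b)$. Hence $M=n^{-\sigma^2+o(1)}$. By (6) with $\beta=1$, and (4),
$$n'\,\mathbf e\cdot\mathbb E[m_vg]=n'M\sigma^{-2}\,\mathbb E\big[|v|-\mathbf e\cdot x;\,k_v>M\big]\ge\delta bM/3 . \tag{10}$$

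To bound the second moment, note that Lemma 8 gives $\mathbb Eg^{3/2}\le CM^{3/2}/n$. Take a small $\eta>0$ and consider three regions. The constants $C$ below do not depend on $\eta$.

- If $|x-b\,\mathbf e|\le\eta b$, then $|m_v|^2g^2\le C\eta^2b^2M^{1/2}g^{3/2}$ by (5).
- If $|x-b\,\mathbf e|>\eta b$ and $|x|\le(1+\eta^2/8)b$, expanding the square gives $\mathbf e\cdot x\le(1-\eta^2/4)b$. Thus $|v-x|\ge R+\eta^2b/5$, and $|m_v|^2g^2\le Cb^2n^{-c_\eta}M^{1/2}g^{3/2}$ for some $c_\eta>0$.
- The region $|x|>(1+\eta^2/8)b$ contributes at most $Cb^2M^2n^{-1-\eta^2/8}$ to $\mathbb E|m_vg|^2$, by (4).

Letting $n\to\infty$ and then $\eta\to0$ shows that $n'\,\mathbb E|m_vg|^2=o(b^2M^2)$. Combine this with (10), use the Chebyshev and Markov inequalities, and let $\delta\to0$. We obtain
$$\frac{\|\xi_v\|_2}{|\sum\xi_v|}\to0\ \text{ in probability},\qquad\Big|\sum\xi_v\Big|\ge n^{-\sigma^2-\varepsilon}\ \text{ whp for each fixed }\varepsilon>0. \tag{11}$$

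For $J$ locations, pass to a subsequence on which each $\rho_j$ converges in $[1,\infty]$. Those with limit $1$ satisfy (11), and there is at least one. The others have $\|\xi_{v_j}\|_2\le n^{-\sigma^2-c}$ whp, by Lemma 6(1). Hence $Q/|S|^2\to0$ in probability. ∎

### B.4 Completing the Proof

**Proof of Claim 1.** Combine Propositions 9 and 10 with $\hat\pi\le1/T$.

**Proof of Claim 2.** Since $3/4-a/2>-\sigma_-^2$, Lemma 5 shows that whp the training sum at $\hat\zeta$ satisfies $|S|\ge n^{-\sigma_-^2+c}$. By Lemma 6(1), there is a fixed small $\varepsilon>0$ such that whp $\min_j\rho_j\le1-\varepsilon$.

Take a deterministic sequence with this property, and work on the test set. By Lemma 6(2), the locations with $\rho_j>1-\eta$ contribute $o_P(1)$ to $|S|/\sqrt Q$. It remains to show that $\sum h/\|h\|_2=O_P(1)$ for each coordinate $h$ of a remaining feature.

The function $h$ is analytic and not identically zero, so it is nonzero almost everywhere. For fixed $K$, we can therefore choose $M$ with $n'\,\mathbb E(h^{[M]})^2=KM^2$. Then $n'\,\mathbb P(|h|>M)\le K$. Since $\mathbb Eh=0$, Lemma 7 gives
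$$\mathbb E\Big|\sum h\Big|\le\sqrt K\,M+2n'\,\mathbb E(|h|-M)_+\le C_KM .$$
The variable $\|h^{[M]}\|_2^2$ has mean $KM^2$ and variance at most $KM^4$. So $\|h\|_2^2\ge KM^2/2$ with probability at least $1-4/K$. Since $K$ is arbitrary, $T=O_P(1)$. ∎

## C Proof of Theorem 2

Increasing $a$ if necessary, assume $a\ge1/2$. Choose $\varepsilon$ with $1/r<\varepsilon<3/4-a/2$, and put $M=n^\varepsilon$. Every feature is bounded by $W=|s|+1/\sigma_-$, and $\mathbb EW^r<\infty$. Hence
$$n\,\mathbb P(W>M)\to0,\qquad n\,\mathbb E[W;W>M]=o(M).$$

Write $\omega^2=\mathbb E|\tau|^2$, a function of $\zeta$. Whp no training point has $W>M$. Apply Lemma 4(1) and (2) to each coordinate of $\tau$. Whp, we get $|S|\le Cb^2M$ for all $\zeta$ with $\omega^2\le M^2/n$. On the other hand, Lemma 5 gives $|S|\ge cn^{3/4-a/2}$ at $\hat\zeta$, with probability at least $1-\delta$ for any fixed $\delta$. So $\omega^2>M^2/n$ at $\hat\zeta$ whp.

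Take any deterministic sequence with $\omega^2>M^2/n$. For fixed $t>0$,
$$\omega^{-2}\,\mathbb E\big[|\tau|^2;\,|\tau|>t\omega\sqrt{n'}\big]\le C\omega^{-r}n^{1-r/2}\le CnM^{-r}\to0 .$$
This is Lindeberg's condition. Pass to a subsequence on which $\operatorname{cov}(\tau)/\omega^2$ converges to a matrix $\Sigma$ of trace one. The Lindeberg–Feller theorem and the accompanying weak law for sums of squares give, on the test set,
$$\frac{S}{\omega\sqrt{n'}}\xrightarrow{d}\mathcal N(0,\Sigma),\qquad\frac{\hat\Sigma}{\omega^2}\xrightarrow{p}\Sigma,\qquad\frac{Q}{n'\omega^2}\xrightarrow{p}1 .$$
Thus $n'\,\widehat{\mathrm{FSSD}^2}/\omega^2$ converges in distribution to $\sum_l\nu_l(Z_l^2-1)$, where the $\nu_l$ are the eigenvalues of $\Sigma$. The plug-in null distribution, scaled by $\omega^{-2}$, converges in probability to the same law. This law is continuous and has a unique $(1-\alpha)$-quantile. The rejection probability therefore tends to $\alpha$. ∎

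## D Proof of Theorem 3

**The model.** Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\kappa=1/(r-1)$, $z_l=l!$ and $\delta_l=e^{-\kappa z_l}$. Define
$$p(x)\propto\exp\Big(-\sqrt{1+x^2}-\sum_{l\ge1}\psi\big((x-z_l)/\delta_l\big)\Big).$$
On $I_l=[z_l,z_l+\delta_l]$, we have $p\asymp e^{-z_l-l}$ and $|s|\le C/\delta_l$. Elsewhere $|s|\le1$. Hence $\mathbb E|s|^r\le1+C\sum_le^{-l}<\infty$. The Gaussian decay of $k_v$ gives $\mathbb E\xi_v^2<\infty$.

Take $n=\lceil e^{(1+\kappa)z_j}\rceil$ with $j\to\infty$, and let $\Omega=\mathbb R\setminus\bigcup_{l\ge j}I_l$. Since $n\,\mathbb P(\Omega^c)\le Ce^{-j}$, both samples lie in $\Omega$ whp. On $\Omega$ we have $|s|\le B:=C/\delta_{j-1}=n^{o(1)}$. Write $\tilde\xi_v=1_\Omega\xi_v$.

**A large value of the objective.** Take $v=z_j$ and a fixed admissible $\sigma$. The function $pk_v$ decreases to the right of $z_j$, and $\kappa/(1+\kappa)=1/r$. Therefore
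$$n\,\mathbb E\tilde\xi_v=-n\int_{\Omega^c}(pk_v)'\ge(1-e^{-1})\,n\,p(z_j)=n^{1/r-o(1)},$$
$$n\,\mathbb E\tilde\xi_v^2\le CnB^2\,\mathbb Ek_v\le CnB^2e^{-z_j}=n^{1/r+o(1)} .$$
Whp, then, $|S|\ge n^{1/r-o(1)}$ and $Q\le n^{1/r+o(1)}$ at this parameter. By (1) and (3),
$$\Psi(\hat\zeta)\ge n^{-o(1)}\min\{n^{1/(2r)},\ n^{2/r-3/2}/\gamma_n\}. \tag{12}$$

**The selected feature.** From now on, all quantities are evaluated at $\hat\zeta$. We claim that, for some fixed $\varepsilon>0$, whp on the training set
$$|S|\ge n^\varepsilon(1+\sqrt Q). \tag{13}$$
In case 1, (12) gives $\Psi\ge n^c$. Then (13) follows from (2), because $n^{3/2}\gamma_n\ge1$ and $\|\tau_u\|_2^2=Q$.

In case 2, the indices with $\gamma_n\le n^{-1/2}$ fall under case 1. For the others, (2) and (12) give
$$|S|^2\ge n^{-o(1)}\min\{n^{1+1/(2r)},n^{2/r}\}\ge n^{1+c},$$
whereas $Q\le n(B+1/\sigma_-)^2=n^{1+o(1)}$. So (13) holds again.

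We also claim that whp
$$\sup_x|\tilde\xi_v(x)|\le M:=B+1/\sigma\le n^{o(1)}(1+\sqrt Q). \tag{14}$$
This needs proof only when the bandwidth is unconstrained and $\sigma<1/(Bb^2)$. In that case put $\ell=2\sigma\sqrt{\log(n/\sigma)}\le1$. For $|x-v|\ge\ell$ we have $|\tilde\xi_v(x)|\le1/n$. By (13) and the Cauchy–Schwarz inequality, at least $n^{2\varepsilon}$ training points lie within $\ell$ of $v$. Lemma 4(3) gives $\mathbb P(|x-v|<\ell)\ge cn^{2\varepsilon-1}$.

Since $p$ is bounded, this forces $\sigma\ge n^{-2}$, and hence $\ell\le Cb\sigma$. The density varies by a bounded factor on intervals of length $2$. So $(v+\sigma,v+2\sigma)$ has probability at least $cn^{2\varepsilon-1}/b$, and contains a training point by Lemma 4(3). At that point $|\xi_v|\ge e^{-2}(1/\sigma-B)$. Thus $1/\sigma\le B+e^2\sqrt Q$, which proves (14).

**The test set.** Apply Lemma 4(1) and (2) to $\tilde\xi_v$, with the level $M$ from (14). Both $|S-n\mathbb E\tilde\xi_v|$ and $(n\mathbb E\tilde\xi_v^2)^{1/2}$ are at most $n^{o(1)}(1+\sqrt Q)$. By (13), whp the selected feature satisfies
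$$n\,|\mathbb E\tilde\xi_v|\ge n^{\varepsilon/2}\,(n\mathbb E\tilde\xi_v^2)^{1/2}>0.$$
Condition on the training set. The Chebyshev and Markov inequalities give $T\to\infty$ in probability on the test set. Hence $\hat\pi\to0$ along the chosen sample sizes. ∎

## E Known Results

**Lemma 11 ([14, Theorem 6] with [1, Theorem 12.2]).** *Let $\mathcal F$ be a class of $[-1,1]$-valued functions of pseudo-dimension at most $m$. For an i.i.d. sample of size $N\ge16$, with probability at least $1-1/N$, every $f\in\mathcal F$ satisfies*
$$\Big|\sum f-N\mathbb Ef\Big|\le C_m\big(\|f\|_2\sqrt{\log N}+\log N\big).$$

This is the uniform empirical Bernstein inequality of [14], applied to $(1\pm f)/2$, with the polynomial covering bound of [1].

**Lemma 12 ([10, 16]).** *A family of functions $z\mapsto F(z,t)$, with $F$ definable in $(\mathbb R,+,\cdot,<,\exp)$, has finite pseudo-dimension.*

**Lemma 13 (Turán–Nazarov inequality [15]).** *Let $f(t)=\sum_{i=1}^mc_ie^{\lambda_it}$ with real exponents. For a bounded interval $I$ and a set $E\subset I$ of positive measure,*
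$$\sup_I|f|\le e^{|I|\max_i|\lambda_i|}\,(C|I|/|E|)^{m-1}\sup_E|f|,$$
*where $C$ is an absolute constant.*

**Lemma 14 (Turán-type extrapolation).** *For $f$ as in Lemma 13 with all $\lambda_i\le0$, and $t\ge0$,*
$$|f(t)|\le C_m(1+t)^{m-1}\sup_{[0,1]}|f|.$$

*Proof.* The case $m=1$ is clear. For $m>1$, the function $g(t)=f(t+\frac12)-e^{\lambda_m/2}f(t)$ has $m-1$ terms, and is bounded by $2\sup_{[0,1]}|f|$ on $[0,\frac12]$. Apply the induction hypothesis to $g(t/2)$, and iterate $|f(t+\frac12)|\le|f(t)|+|g(t)|$. ∎

Lemmas 13 and 14 also hold for affine coefficients $c_i(t)$, with $2m$ in place of $m$, because $te^{\lambda t}$ is the locally uniform limit of $(e^{\lambda t}-e^{(\lambda-\epsilon)t})/\epsilon$ as $\epsilon\downarrow0$.
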